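# Prequential and Variational Codelengths of Wide and Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Blier and Ollivier (2018) observed that online training of a deep network compresses labels far better than variational inference, although the variational objective is itself a codelength. We prove this gap for wide ReLU networks with centered Gaussian priors and determine its size. The prequential code of one-pass stochastic gradient descent (SGD) is, up to a factor proportional to the depth, as short as the exact Bayesian code. In contrast, with at least two hidden layers of width $m$, coding $n$ balanced labels costs $\Omega(\min\{n,\sqrt m\})$ under every Gaussian posterior, even with full covariance, and under every posterior that factorizes over layers. For mean-field Gaussian posteriors and XOR labels the cost is $\Omega(\min\{n,m^{2/3}\})$. Both exponents are sharp. On the same data, the prequential code has length $O(\log^2 n)$ at every width above a polylogarithmic threshold.

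## 1 Introduction

The minimum description length principle evaluates a model by the number of bits it needs to transmit the labels to a receiver who knows the inputs. Two codes are commonly used for neural networks. The *variational code* describes a noisy weight vector and then describes the labels given the weights (Hinton and van Camp, 1993; Graves, 2011; Blundell et al., 2015). The *prequential code* encodes each label with a network trained on the preceding examples (Dawid, 1984; Bornschein et al., 2022). Such codelengths are used to evaluate representations (Voita and Titov, 2020) and to study generalization (Yang et al., 2026). Blier and Ollivier (2018) compared the two codes experimentally and found the following.

- Prequential codes compress the labels well, even when the network has many more parameters than there are examples.
- Variational codes are much longer, although variational training minimizes their length directly.

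The cause of this gap could be the optimizer, the prior, or the family of posteriors. To our knowledge, no theorem has separated the two codes for deep ReLU networks or decided between these explanations.

Several works study the limitations of mean-field posteriors (Trippe and Turner, 2018; Foong et al., 2020). The closest is Coker et al. (2022), who proved that the optimal diagonal Gaussian posterior predicts like the prior as the width grows, provided that the activation is odd. They also showed that this conclusion can fail for ReLU. Their theorem does not cover full covariances (Barber and Bishop, 1998) or flexible distributions within each layer (Louizos and Welling, 2017). Farquhar et al. (2020) argued that depth makes the mean-field restriction less harmful.

Our starting point is the analysis of Cao and Gu (2019). They showed that a wide network is almost linear in its weights near a random initialization. As a result, the cumulative cross-entropy loss of SGD competes with every weight vector in a neighborhood of that initialization. This cumulative loss is exactly a prequential codelength. Moreover, by Talagrand's transport inequality, a posterior at Kullback–Leibler divergence $K$ from the prior is a perturbation of size about $\sqrt{2K}$ of a random initialization. Both codes can therefore be studied in the same neighborhood. Our contributions are as follows.

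- We show that the prequential code of SGD competes with every variational code, including the exact Bayesian code. It follows that the marginal likelihood bounds the test error of SGD.
- We prove a lower bound of order $\min\{n,\sqrt m\}$ for all Gaussian posteriors and all posteriors that factorize over layers. It holds at the global optimum and for every choice of layerwise prior variances. For $m\gg n^2$, these codes gain at most one nat from seeing the inputs.
- We identify a second threshold, $m^{2/3}$, for mean-field Gaussian posteriors, and we match both thresholds up to logarithms. The Bayesian code is short in our examples, so the gap is caused by the variational family.

**Notation.** Logarithms are natural, and $m,n\ge2$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The coordinates of an input $x$ are $x^{(1)},\dots,x^{(d)}$. Unless stated otherwise, $C$ and $c$ are large and small positive constants that depend only on the depth and may change from line to line.

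## 2 Problem Setup

We consider a ReLU network with $L$ hidden layers of width $m$. Its parameter is $\theta=(W_1,\dots,W_L,v,b)$, where $W_1\in\mathbb R^{m\times d}$, $W_l\in\mathbb R^{m\times m}$ for $l\ge2$, $v\in\mathbb R^m$ and $b\in\mathbb R$. With $\sigma(z)=\max\{z,0\}$, define
$$h_0=x,\qquad h_l=\sqrt{2/m}\,\sigma(W_lh_{l-1}),\qquad f_\theta(x)=\langle v,h_L\rangle+b .$$
We call $W_1,\dots,W_L$ the hidden weights. The prior is $P=N(0,I)$, which corresponds to He initialization.

Fix examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$. Let $\ell(z)=\log(1+e^{-z})$, $\ell_i(\theta)=\ell(y_if_\theta(x_i))$ and $S(\theta)=\sum_i\ell_i(\theta)$. The variational codelength of a distribution $Q$ and the Bayesian codelength are
$$\mathcal C(Q)=\mathrm{KL}(Q\|P)+\mathbb E_QS,\qquad \mathcal C_{\rm Bayes}=-\log\mathbb E_Pe^{-S}=\min_Q\mathcal C(Q).$$
The prequential code is given in Algorithm 1. The receiver shares the random seed and repeats each update after decoding the label.

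> **Algorithm 1: Prequential coding by SGD**
>
> **Input:** step size $\eta$. Draw $\theta_1\sim P$.
>
> **For** $i=1,\dots,n$: encode $y_i$ at cost $\ell_i(\theta_i)$, and set $\theta_{i+1}=\theta_i-\eta\nabla\ell_i(\theta_i)$.
>
> **Codelength:** $\mathcal C_{\rm preq}=\sum_i\ell_i(\theta_i)$.

We study three variational families.

- $Q$ is *Gaussian* if $Q=N(\mu,\Sigma)$, with arbitrary covariance within and across layers.
- $Q$ is *split* if $(v,b)$ is independent of the hidden weights. The two factors are arbitrary, so this includes every posterior that factorizes over layers.
- $Q$ is *mean-field* if it is Gaussian with diagonal covariance. We write $\mathcal C_{\rm MF}$ for the infimum of $\mathcal C(Q)$ over this family.

## 3 Main Results

Section 3.1 bounds the prequential code from above, Section 3.2 bounds variational codes from below, and Section 3.3 shows that the lower bounds are attained. We make the following assumption throughout.

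**Assumption 3.1.** All inputs have unit norm.

### 3.1 An Upper Bound for the Prequential Code

**Theorem 3.2.** There is an absolute constant $C_0\ge1$ with the following property. Let $\epsilon,\delta\in(0,1]$ and $\eta=\epsilon/(4C_0L)$, and suppose that
$$m\ge C\epsilon^{-6}\big[\mathcal C_{\rm Bayes}+\log(2n/\delta)\big]^4\log^3m .$$
Then, with probability at least $1-\delta$ over $\theta_1$,
$$\mathcal C_{\rm preq}\le\inf_Q\Big\{(1+\epsilon)\,\mathbb E_QS+\frac{16C_0L}{\epsilon^2}\big[\mathrm{KL}(Q\|P)+\log(2/\delta)\big]\Big\},$$
where the infimum is over all distributions. In particular, $\epsilon=1$ gives $\mathcal C_{\rm preq}\le16C_0L\,[\mathcal C_{\rm Bayes}+\log(2/\delta)]$.

The theorem holds for every data sequence. For random data it gives a bound on the test error $L^{0-1}_{\mathcal D}(\theta)=\Pr_{(x,y)\sim\mathcal D}[yf_\theta(x)\le0]$.

**Corollary 3.3.** Let the examples be i.i.d. from $\mathcal D$, let $\eta=1/(4C_0L)$, and let $m\ge C[n+\log(1/\delta)]^4\log^3m$. With probability at least $1-2\delta$,
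$$\frac1n\sum_{i=1}^nL^{0-1}_{\mathcal D}(\theta_i)\le 50\,C_0L\cdot\frac{\mathcal C_{\rm Bayes}+\log(2/\delta)}{n}.$$

**Remark 3.4.** Valle-Pérez et al. (2019) bounded the test error of a posterior sample by the marginal likelihood. They applied the bound to SGD under the hypothesis that SGD samples approximately from the posterior. Corollary 3.3 proves a bound of this form, for the logistic likelihood, without that hypothesis. Lyle et al. (2020) bounded the Bayesian codelength from above by the cumulative losses of linear models refitted on each prefix of the data. Theorem 3.2 is an inequality in the other direction, for a single pass of SGD.

### 3.2 Lower Bounds for Variational Codes

We compare variational codes with two small reference classes.

**Definition 3.5.** Let $\mathcal F_0$ be the constant functions, and let $\mathcal F_1$ be the linear span of $1$, $x^{(k)}$ and $(x^{(k)})^2$ for $k\in[d]$. For $a\in\{0,1\}$, define
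$$H_a=\inf_{q\in\mathcal F_a}\frac1n\sum_i\ell(y_iq(x_i)),\qquad p_a=\min_{q\in\mathcal F_a}\frac1n\,\#\{i:y_iq(x_i)\le0\}.$$

Thus $p_0$ is the frequency of the rarer label and $H_0$ is the entropy of the label frequencies. The quantity $nH_0$ is the ideal cost of coding the labels without using the inputs.

**Theorem 3.6.** Let $L\ge2$. Every Gaussian or split distribution $Q$ satisfies
$$\mathcal C(Q)\ge H_0\min\{n,\;c\,p_0\sqrt m\}-1 .$$

**Theorem 3.7.** Let $L\ge2$. Every mean-field distribution $Q$ satisfies
$$\mathcal C(Q)\ge H_1\min\{n,\;c\,(p_1m)^{2/3}\}-1 .$$

Both theorems hold, with the same constants, for every centered Gaussian prior with independent coordinates and one variance for each of $W_1,\dots,W_L,v,b$. These variances may be chosen after seeing the data, at no cost.

**Remark 3.8.** Small mixtures do not avoid these bounds. If $Q=\sum_{j\le M}\lambda_jQ_j$, then $dQ/dP\ge\lambda_j\,dQ_j/dP$, and hence $\mathcal C(Q)\ge\min_j\mathcal C(Q_j)-\log M$.

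**Remark 3.9.** The strategy of bounding the predictive mean in terms of the KL divergence is due to Coker et al. (2022). Lemma 4.5 below identifies what replaces their conclusion for ReLU: on the sphere, the mean is within $O((\mathrm{KL}+1)/\sqrt m)$ of a constant. That lemma does not involve the likelihood, and it holds for arbitrary covariances. The collapse therefore persists when the mean-field restriction is removed from the Gaussian family.

### 3.3 The Size of the Gap

A *teacher* is a function $F(x)=\sum_{j=1}^k\alpha_j\sigma(\langle a_j,x\rangle)$, with unit vectors $a_j$, such that $y_iF(x_i)\ge1$ for all $i$. In this subsection and in Appendix B, constants may also depend on $F$ and $d$.

**Proposition 3.10.** Suppose that the data have a teacher $F$ and that $m\ge C\log^2n$. Then:

1. $\mathcal C_{\rm Bayes}\le C\log^2n$.
2. If $L\ge2$, then $\mathcal C_{\rm MF}\le C(m\log n)^{2/3}$.
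3. If $F$ is linear or $L=1$, then $\mathcal C_{\rm MF}\le C\sqrt m\log n$.

For a concrete example, fix $\gamma>0$. Let the inputs come in groups of four, each obtained from one point with $|x^{(1)}|,|x^{(2)}|\ge\gamma$ by changing the signs of these two coordinates.

**Corollary 3.11.** Consider such inputs, with $L\ge2$ and $m\ge C\log^9n$. For either labeling below, Algorithm 1 with $\eta=1/(4C_0L)$ satisfies $\mathcal C_{\rm preq}\le C\log^2n$ with probability at least $1-1/n$.

1. If $y=\operatorname{sign}(x^{(1)})$, then in each of the three families
$$(\log2)\min\{n,c\sqrt m\}-1\le\inf_Q\mathcal C(Q)\le C\min\{n,\sqrt m\log n\}.$$
2. If $y=\operatorname{sign}(x^{(1)}x^{(2)})$, then
$$(\log2)\min\{n,cm^{2/3}\}-1\le\mathcal C_{\rm MF}\le C\min\{n,(m\log n)^{2/3}\}.$$

At large width, the variational codes thus spend a full bit per label, while SGD spends $O(\log^2n)$ bits in total.

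**Remark 3.12.** Depth can make the mean-field code polynomially longer. When $n\asymp m$, the XOR labels cost $O(\sqrt m\log m)$ with one hidden layer and $\Omega(m^{2/3})$ with two or more. The benefit of depth argued for by Farquhar et al. (2020) therefore does not extend to the variational objective of wide networks.

## 4 Proof of Main Theory

We prove the theorems here and defer the technical lemmas to Appendix A. Both the upper and the lower bounds use the following inequality.

**Lemma 4.1** (Talagrand, 1996). If $P$ is a standard Gaussian distribution, then every $Q$ admits a coupling of $\theta\sim Q$ and $\theta^0\sim P$ with $\mathbb E\|\theta-\theta^0\|^2\le2\,\mathrm{KL}(Q\|P)$.

### 4.1 Proof of Theorem 3.2 and Corollary 3.3

We use the near-linearity estimate of Cao and Gu, which builds on Allen-Zhu et al. (2019).

**Lemma 4.2** (Cao and Gu, 2019, Lemmas 4.1 and B.3). There is an absolute constant $C_0\ge1$ such that the following holds for $1\le R\le c\sqrt m/\log^3m$. With probability at least $1-Cn\exp(-cm^{2/3})$ over $\theta_1\sim P$, for all $i\in[n]$ and all $\theta,\theta'$ within distance $R$ of $\theta_1$,
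$$|f_{\theta'}(x_i)-f_\theta(x_i)-\langle\nabla f_\theta(x_i),\theta'-\theta\rangle|\le CR^{4/3}m^{-1/6}\sqrt{\log m},\qquad\|\nabla f_\theta(x_i)\|^2\le C_0L .$$

In their notation, the weights are $\sqrt{2/m}\,W_l$ and $v^\top/\sqrt m$, the depth is $L+1$, and the radius is $R\sqrt{2/m}$. Our bias enters linearly and adds $1$ to the squared gradient norm.

The proof below first obtains a comparator by transport, using an infimal convolution as in Maurey (1991). It then follows the cumulative loss argument of Cao and Gu, with the inequality $|\ell'|\le\ell$ used as in Ji and Telgarsky (2020) and Chen et al. (2021).

*Proof of Theorem 3.2.* Define
$$D(\theta_1)=\min_\theta\big(\|\theta-\theta_1\|^2+2\eta S(\theta)\big)^{1/2},$$
and let $\theta^*$ attain the minimum. By Lemma 4.1, every $Q$ satisfies
$$\mathbb ED^2\le2\,\mathrm{KL}(Q\|P)+2\eta\,\mathbb E_QS. \tag{4.1}$$
The function $D$ is $1$-Lipschitz. Put $u=\log(2/\delta)$. By Gaussian concentration, with probability at least $1-\delta/2$,
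$$D\le(\mathbb ED^2)^{1/2}+\sqrt{2u}. \tag{4.2}$$
Since $\eta\le1$, (4.1) gives $\mathbb ED^2\le2\mathcal C_{\rm Bayes}$. Thus (4.2) implies $2D\le R:=4(\mathcal C_{\rm Bayes}+u)^{1/2}$. By the width condition, Lemma 4.2 applies at this radius, with failure probability at most $\delta/2$ and linearization error at most $\epsilon/8$. We work on the intersection of the two events.

Suppose that $\|\theta_i-\theta_1\|\le R$, and let $\pi_i=|\ell'(y_if_{\theta_i}(x_i))|\le\min\{1,\ell_i(\theta_i)\}$. Convexity of $\ell$ and Lemma 4.2 give
$$\langle\nabla\ell_i(\theta_i),\theta^*-\theta_i\rangle\le\ell_i(\theta^*)-\ell_i(\theta_i)+\epsilon\pi_i/8,\qquad\eta\|\nabla\ell_i(\theta_i)\|^2\le\epsilon\pi_i/4 .$$
Expanding the update, we obtain
$$\|\theta_{i+1}-\theta^*\|^2\le\|\theta_i-\theta^*\|^2+2\eta\big[\ell_i(\theta^*)-(1-\epsilon/4)\ell_i(\theta_i)\big].$$
Hence, as long as the first $i$ iterates lie in the ball,
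$$\|\theta_{i+1}-\theta^*\|^2+2\eta(1-\epsilon/4)\sum_{j\le i}\ell_j(\theta_j)\le D^2 .$$
This implies $\|\theta_{i+1}-\theta_1\|\le2D\le R$, so by induction the inequality holds for $i=n$.

By (4.2), $D^2\le(1+\epsilon/2)\mathbb ED^2+6u/\epsilon$. Using (4.1) and $(1+\epsilon/2)/(1-\epsilon/4)\le1+\epsilon$, we conclude that for every $Q$,
$$\mathcal C_{\rm preq}\le(1+\epsilon)\big[\mathbb E_QS+\mathrm{KL}(Q\|P)/\eta\big]+4u/(\epsilon\eta).$$
Substituting the value of $\eta$ proves the theorem. ∎

*Proof of Corollary 3.3.* Since $\mathbb E_Pf_\theta(x)^2=2$, we always have $\mathcal C_{\rm Bayes}\le\mathcal C(P)\le3n$. So Theorem 3.2 applies conditionally on the data, with $\epsilon=1$.

We finish by online-to-batch conversion (Cesa-Bianchi et al., 2004). Let $M_i=\mathbf 1\{y_if_{\theta_i}(x_i)\le0\}$, so that $M_i\le\ell_i(\theta_i)/\log2$. Given the past, $e^{-M_i}$ has mean at most $\exp(-L^{0-1}_{\mathcal D}(\theta_i)/2)$. Markov's inequality for the resulting supermartingale shows that
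$$\sum_iL^{0-1}_{\mathcal D}(\theta_i)\le2\sum_iM_i+2\log(1/\delta)$$
with probability at least $1-\delta$. Combining the two bounds gives the claim. ∎

### 4.2 Proof of Theorems 3.6 and 3.7

We first remove the prior variances. Rescaling each layer preserves the KL divergence and all three families. By homogeneity of ReLU, we may therefore keep $P=N(0,I)$ and take
$$f_\theta(x)=s\langle v,h_L\rangle+s'b$$
with arbitrary $s,s'>0$. No constant below depends on $s$ or $s'$.

Put $K=\mathrm{KL}(Q\|P)$ and $\rho=\sqrt{(K+1)/m}$. In Lemmas 4.3–4.6 we assume $\rho\le c$, which also forces $m$ to be large. We couple $\theta\sim Q$ with $\theta^0\sim P$ as follows.

- If $Q=N(\mu,\Sigma)$, let $\theta=\mu+\Sigma^{1/2}\theta^0$. Summing over the eigenvalues $\lambda$ of $\Sigma$,
$$2K=\|\mu\|^2+\sum_\lambda(\lambda-1-\log\lambda)\ge\|\mu\|^2+\sum_\lambda(\sqrt\lambda-1)^2=\mathbb E\|\theta-\theta^0\|^2. \tag{4.3}$$
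- If $Q$ is split and not Gaussian, apply Lemma 4.1 independently to its two factors. Then condition on the event that the hidden weights of $\theta$ and $\theta^0$ are within distance $\sqrt m$. This event has probability at least $1-2\rho^2$. The conditioning does not change the law of $(v,b,v^0)$ or its independence from the hidden weights.

From now on, $\mathbb E$ refers to this coupling, including the conditioning. Since $S\ge0$, in both cases
$$\mathbb E_QS\ge(1-2\rho^2)\,\mathbb ES(\theta). \tag{4.4}$$

For a unit input $x$, let $h_l$ and $h_l^0$ be the features under $\theta$ and $\theta^0$. Let $J_l$ be the Jacobian of $h_l$ with respect to $(W_1,\dots,W_l)$, and put $\bar h=(\pi m)^{-1/2}\mathbf 1$. The first lemma shows that the features stay close to those of a random network.

**Lemma 4.3.** For every unit $x$, every $l\in[L]$ and every fixed orthogonal projection $\Pi$:

1. $\mathbb E\|h_l-h_l^0\|^2+\mathbb E(\|h_l\|-1)^2\le C\rho^2$, and $\mathbb E\|J_l\|_2^2\le C/m$.
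2. $\mathbb E\|\Pi(h_l-\bar h)\|^2\le C(\rho^2+\operatorname{rank}(\Pi)/m)$. In particular, $\|\mathbb Eh_l-\bar h\|\le C\rho$.
3. $\mathbb E\|h_l-\bar h\|\ge1/2$.

The next three lemmas show that the output remains noisy, while its mean has a simple form.

**Lemma 4.4.** Let $Q$ be Gaussian, or split with $K+1\le c\sqrt m$. Then $\mathbb E|f_\theta(x)-\mathbb Ef_\theta(x)|\ge s/10$ for every unit $x$.

**Lemma 4.5.** Let $L\ge2$, and let $Q$ be Gaussian or split. There is $q\in\mathcal F_0$ such that $|\mathbb Ef_\theta(x)-q(x)|\le Cs(K+1)/\sqrt m$ for every unit $x$.

**Lemma 4.6.** Let $L\ge2$, and let $Q$ be mean-field. There is $q\in\mathcal F_1$ such that $|\mathbb Ef_\theta(x)-q(x)|\le Cs(K+1)^{3/2}/m$ for every unit $x$.

*Proof of Theorems 3.6 and 3.7.* For Theorem 3.6, take $(H,p,N)=(H_0,p_0,c_1p_0\sqrt m)$. For Theorem 3.7, take $(H,p,N)=(H_1,p_1,c_1(p_1m)^{2/3})$. Here $c_1>0$ is a sufficiently small constant. Since $H\le\log2<1$, the claim is immediate if $K+1\ge N$.

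Assume that $K+1<N$. Then the lemmas apply and give a function $q$ in the relevant class with $|\mathbb Ef_\theta(x_i)-q(x_i)|\le s\epsilon$ for all $i$. Here $\epsilon=C(K+1)/\sqrt m$ in the first case and $\epsilon=C(K+1)^{3/2}/m$ in the second. In both cases, for small $c_1$,
$$40\epsilon/p+2\rho^2\le(K+1)/N<1. \tag{4.5}$$

If $s\le40/p$, Jensen's inequality and the $1$-Lipschitz continuity of $\ell$ give $\mathbb ES/n\ge H-40\epsilon/p$.

If $s>40/p$, consider the indices with $y_iq(x_i)\le0$, of which there are at least $pn$. For each of them, $\ell(z)\ge\max\{-z,0\}$ and Lemma 4.4 imply
$$\mathbb E\ell_i(\theta)\ge\tfrac12\mathbb E|f_\theta(x_i)-\mathbb Ef_\theta(x_i)|-s\epsilon\ge s/20-s/40>1/p .$$
Hence $\mathbb ES/n\ge1>H$.

In either case, (4.4) and (4.5) yield $\mathbb E_QS/n\ge H-(K+1)/N$. With $n'=\min\{n,N\}$, we obtain
$$\mathcal C(Q)\ge K+n'\cdot\frac{\mathbb E_QS}{n}\ge K+n'H-\frac{n'}{N}(K+1)\ge n'H-1.\qquad∎$$

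## 5 Conclusions and Future Work

We proved that the prequential code of a wide ReLU network competes with the Bayesian code, while Gaussian and layerwise variational codes pay a polynomial price in the width. The useful displacement from a random initialization depends on that initialization. SGD computes such a displacement, but these variational families cannot represent it cheaply. The posterior in the proof of Proposition 3.10(1) succeeds by letting the mean of the output layer depend nonlinearly on the hidden weights, as do the posteriors of Ober and Aitchison (2021).

Our results concern fully connected networks without hidden biases, under centered Gaussian priors. They establish the gap and its cause in this model, but do not predict the numerical codelengths measured by Blier and Ollivier. The lower bounds do not cover sparse priors or priors centered at a random initialization (Dziugaite and Roy, 2017). Natural next steps are convolutional architectures, the dependence of the constants on depth, and the exact limit of the variational objective at the two thresholds.

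## Appendix A: Proofs of Technical Lemmas in Section 4

### A.1 Proof of Lemma 4.3

Under the prior, we can write $h_l^0=\|h_{l-1}^0\|\zeta_l$, where the $\zeta_l$ are independent copies of $\zeta=\sqrt{2/m}\,\sigma(Z)$ with $Z\sim N(0,I_m)$. In particular, **the prior law of $h_l^0$ does not depend on $x$** for $l\ge1$. Direct calculation gives
$$\mathbb E\zeta=\bar h,\qquad\operatorname{Cov}(\zeta)=(1-1/\pi)I/m,\qquad\mathbb E\|\zeta\|^2=1,\qquad\operatorname{Var}\|\zeta\|^2=5/m .$$
Therefore
$$\mathbb E_P(\|h_l^0\|-1)^2\le\mathbb E_P(\|h_l^0\|^2-1)^2=(1+5/m)^l-1\le C/m .$$
The identity $h_l^0-\bar h=\|h_{l-1}^0\|(\zeta_l-\bar h)+(\|h_{l-1}^0\|-1)\bar h$ then gives
$$\mathbb E_P\|\Pi(h_l^0-\bar h)\|^2\le(\operatorname{rank}(\Pi)+C)/m .$$
It also shows that $\|h_l^0-\bar h\|^2\to1-1/\pi$ in probability as $m\to\infty$. So $\|h_l^0-\bar h\|\ge3/4$ with probability at least $0.99$ for large $m$.

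The conditioning in the split case multiplies expectations of nonnegative variables by at most $2$. Thus these upper bounds remain valid under $\mathbb E$ up to a factor $2$, and $\mathbb E\|h_l^0-\bar h\|\ge0.7$.

Let $\Delta$ be the difference between the hidden weights of $\theta$ and $\theta^0$, and put
$$\Gamma=1+m^{-1/2}\Big(\|W_1^0x\|+\sum_{l\ge2}\|W_l^0\|_2+\|\Delta\|\Big).$$
We have $\|h_l\|\le(\sqrt2\,\Gamma)^l$ and
$$\|h_l-h_l^0\|\le\sqrt{2/m}\,\|\Delta\|\,\|h_{l-1}\|+\sqrt2\,\Gamma\,\|h_{l-1}-h_{l-1}^0\| .$$
Induction and the chain rule give
$$\|h_l-h_l^0\|\le C\Gamma^L\|\Delta\|/\sqrt m,\qquad\|J_l\|_2\le C\Gamma^L/\sqrt m .$$

Under the prior, each norm involving $W^0$ in the definition of $\Gamma$ exceeds $2\sqrt m+u$ with probability at most $e^{-u^2/2}$. We claim that $\Gamma$ has bounded moments of every fixed order and that $\mathbb E[\Gamma^{2L}\|\Delta\|^2]\le C(K+1)$.

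- In the Gaussian case, $\Delta$ is a Gaussian vector, so (4.3) gives $\mathbb E\|\Delta\|^r\le C_rK^{r/2}$ for every $r\ge2$. The claim follows from $K\le m$ and Cauchy–Schwarz.
- In the split case, $\|\Delta\|^2\le m$ and $\mathbb E\|\Delta\|^2\le4K$. Moreover, $\Gamma\le3L+2$ outside an event of probability at most $2Le^{-m/2}$. That event contributes at most $C$, by Cauchy–Schwarz.

Consequently, $\mathbb E\|h_l-h_l^0\|^2\le C\rho^2$ and $\mathbb E\|J_l\|_2^2\le C/m$. The remaining bounds follow from those for $h_l^0$ by the triangle inequality. To bound $\|\mathbb Eh_l-\bar h\|$, take $\Pi$ to be the projection onto $\mathbb Eh_l-\bar h$. ∎

### A.2 Proof of Lemma 4.4

Write $f=f_\theta(x)$ and $h=h_L$.

*Gaussian case.* By (4.3), at most $11K$ eigenvalues of $\Sigma$ are below $1/2$. Consider the parameter vectors that are supported on the coordinates of $v$ and orthogonal to the corresponding eigenvectors. They form a subspace of $\mathbb R^m$ of codimension at most $11K$. Its projection $\Pi$, extended by zero to the other coordinates, satisfies $\Sigma\succeq\Pi/2$.

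Thus $\theta$ has the law of $\theta'+\xi$, where $\xi\sim N(0,\Pi/2)$ is independent of $\theta'$. The feature $h$ depends only on $\theta'$, and $f=f_{\theta'}(x)+s\langle\xi,h\rangle$. By symmetry of $\xi$,
$$\mathbb E|f-\mathbb Ef|\ge s\,\mathbb E|\langle\xi,h\rangle|=\frac{s}{\sqrt\pi}\,\mathbb E\|\Pi h\|\ge\frac{s}{2\sqrt\pi}\,\mathbb E\|\Pi(h-\mathbb Eh)\| .$$
By Lemma 4.3, the last expectation is at least
$$\mathbb E\|h-\bar h\|-\mathbb E\|(I-\Pi)(h-\bar h)\|-\|\mathbb Eh-\bar h\|\ge1/2-C\rho .$$
This proves the claim for small $\rho$.

*Split case.* By Jensen's inequality and independence,
$$2\,\mathbb E|f-\mathbb Ef|\ge\mathbb E\big|f-\mathbb E[f\mid v,b]\big|=s\,\mathbb E|\langle v,h-\mathbb Eh\rangle| .$$
The pair $(v,v^0)$ is independent of $h$, and $v^0$ is standard Gaussian. Lemma 4.3 gives
$$\mathbb E|\langle v^0,h-\mathbb Eh\rangle|\ge\sqrt{2/\pi}\,(1/2-C\rho),$$
and, with projections of rank one,
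$$\mathbb E|\langle v-v^0,h-\mathbb Eh\rangle|\le C\rho\,\mathbb E\|v-v^0\|\le C(K+1)/\sqrt m .$$
Subtracting these estimates proves the claim. ∎

### A.3 Proof of Lemma 4.5

It suffices to show that $\mathbb E\langle v,h_L\rangle$ is within $C(K+1)/\sqrt m$ of a number that does not depend on $x$. Let $\bar v=\mathbb Ev$. Since $\|\bar v\|\le\sqrt{2K}$, Lemma 4.3 gives
$$|\langle\bar v,\mathbb Eh_L\rangle-\langle\bar v,\bar h\rangle|\le C(K+1)/\sqrt m .$$
This settles the split case.

Now let $Q$ be Gaussian. Let $w_j$ be the $j$-th row of $W_L$, and write $h=h_{L-1}$, $J=J_{L-1}$ and $\chi_j=\mathbf 1\{\langle w_j,h\rangle>0\}$. Define the vectors
$$t_j=\operatorname{Cov}(v_j,w_j),\qquad g_j=\operatorname{Cov}\big(v_j,(W_1,\dots,W_{L-1})\big).$$
The features are locally Lipschitz in the weights, with polynomially bounded gradients. Gaussian integration by parts therefore yields
$$\mathbb E\langle v-\bar v,h_L\rangle=\sqrt{2/m}\sum_j\mathbb E\big[\chi_j\langle w_j,Jg_j\rangle\big]+\sqrt{2/m}\sum_j\mathbb E\big[\chi_j\langle t_j,h\rangle\big]=:T_1+T_2 .$$

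Write $\Sigma-I=A'+A''$, where $A'$ is the spectral part with eigenvalues $\lambda\le2$ of $\Sigma$, and $A''\succeq0$ is the rest. The quantity $\lambda-1-\log\lambda$ is at least $(\lambda-1)^2/4$ for $\lambda\le2$, and at least $(\lambda-1)/4$ for $\lambda>2$. So (4.3) implies
$$\|A'\|^2+\operatorname{Tr}A''\le8K,\qquad\|\Sigma-I\|\le C(K+1). \tag{A.1}$$
We also use the Donsker–Varadhan inequality
$$\mathbb E_QG\le K+\log\mathbb E_Pe^G. \tag{A.2}$$

*The term $T_1$.* Let $e_j$ be the direction of $Jg_j$, or a fixed unit vector if $Jg_j=0$. Put $Y=\sum_j\langle w_j,e_j\rangle^2$. Since $e_j$ depends only on the lower layers, $Y$ is chi-square with $m$ degrees of freedom under $P$. Applying (A.2) to $Y/4$ gives $\mathbb EY\le4K+2m\log2\le Cm$. The $g_j$ consist of distinct entries of $\Sigma-I$. By Cauchy–Schwarz, (A.1) and Lemma 4.3,
$$|T_1|\le\sqrt{2/m}\;\|\Sigma-I\|\,(\mathbb E\|J\|_2^2)^{1/2}(\mathbb EY)^{1/2}\le C(K+1)/\sqrt m .$$

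*The term $T_2$.* Write $t_j=t_j'+t_j''$ according to $A'$ and $A''$. Since $A''\succeq0$, the norm $\|t_j''\|$ is at most half the sum of the diagonal entries of $A''$ indexed by $v_j$ and $w_j$. Thus
$$\sum_j\|t_j''\|\le4K,\qquad\sum_j\|t_j'\|^2\le8K .$$
As $\mathbb E\|h\|^2\le C$, the vectors $t_j''$ contribute at most $CK/\sqrt m$ to $T_2$. The remaining contribution equals
$$\langle\bar t,\mathbb Eh\rangle+\sqrt{2/m}\;\mathbb E\big[\|h\|X\big],\qquad\bar t=\frac1{\sqrt{2m}}\sum_jt_j',\qquad X=\sum_j\big(\chi_j-\tfrac12\big)\Big\langle t_j',\frac h{\|h\|}\Big\rangle,$$
with $X=0$ when $h=0$.

Under $P$, given the lower layers, $X$ is a Rademacher sum of variance at most $2K$. Hence $\mathbb E_P\exp\{X^2/(8K+8)\}\le\sqrt2$, and (A.2) gives $\mathbb EX^2\le8(K+1)^2$. The term involving $X$ is therefore at most $C(K+1)/\sqrt m$ in absolute value.

Finally, $\|\bar t\|\le2\sqrt K$. Since $L\ge2$, Lemma 4.3 applies to $h$ and gives $|\langle\bar t,\mathbb Eh-\bar h\rangle|\le C(K+1)/\sqrt m$. The required number is $\langle\bar v+\bar t,\bar h\rangle$. ∎

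### A.4 Proof of Lemma 4.6

The idea is that, to first order in $\rho$, each layer after the first passes on only the norm of its input.

For $Z\sim N(0,1)$, define
$$\phi_1(\nu,r)=\mathbb E\sigma(\nu+rZ),\qquad\phi_2(\nu,r)=\mathbb E\sigma(\nu+rZ)^2 .$$
If $\Phi$ and $\varphi$ are the standard normal distribution function and density, then $\nabla\phi_1=(\Phi(\nu/r),\varphi(\nu/r))$. The gradient $\nabla\phi_2=2\mathbb E[\sigma(\nu+rZ)(1,Z)]$ is Lipschitz and equals $(\sqrt{2/\pi}\,r,\,r)$ at $(0,r)$.

Fix a layer $l$. Let its $j$-th row have mean $\mu_j$ and vector of standard deviations $\mathbf 1+u_j$. Put $D_j=I+\operatorname{diag}(u_j)$ and $\delta_j=\|\mu_j\|+\|u_j\|$. By (4.3), $\sum_j\delta_j^2\le4K$.

Given $h_{l-1}=h\ne0$, the $j$-th preactivation is $N(\nu_j,r_j^2)$, where $\nu_j=\langle\mu_j,h\rangle$ and $r_j=\|D_jh\|$. Since $\nabla r_j=D_j(D_jh/\|D_jh\|)$, and the directions of $D_jh$ and $h$ differ by at most $2\|u_j\|$, we have
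$$|\nu_j|+\big|r_j-\|h\|\big|\le\delta_j\|h\|,\qquad\|\nabla\nu_j\|+\big\|\nabla r_j-h/\|h\|\big\|\le3\delta_j. \tag{A.3}$$
Considering $\delta_j\le1/2$ and $\delta_j>1/2$ separately also shows that $|\varphi(\nu_j/r_j)-\varphi(0)|\le C\delta_j$. The chain rule now gives
$$\big\|\nabla_h[\phi_1(\nu_j,r_j)-\varphi(0)\|h\|]\big\|\le C\delta_j,\qquad\big\|\nabla_h[\phi_2(\nu_j,r_j)-\|h\|^2/2]\big\|\le C(\delta_j+\delta_j^2)\|h\| .$$
Define the continuous functions
$$\Psi_l(h)=\mathbb E[h_l\mid h_{l-1}=h]-\|h\|\bar h,\qquad\Xi_l(h)=\mathbb E[\|h_l\|^2\mid h_{l-1}=h]-\|h\|^2 .$$
Summing the preceding bounds over $j$ shows that $\Psi_l$ is $C\rho$-Lipschitz and that $\|\nabla\Xi_l(h)\|\le C\rho\|h\|$.

Let $l\ge2$. By Lemma 4.3(1) and Cauchy–Schwarz, replacing $h_{l-1}$ by $h_{l-1}^0$ changes $\mathbb E\Psi_l(h_{l-1})$ and $\mathbb E\Xi_l(h_{l-1})$ by at most $C\rho^2$. The law of $h_{l-1}^0$ does not depend on $x$. Writing "const" for quantities independent of $x$, we obtain
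$$\mathbb Eh_L=\bar h\,\mathbb E\|h_{L-1}\|+\mathrm{const}+O(\rho^2),\qquad\mathbb E\|h_{L-1}\|^2=\mathbb E\|h_1\|^2+\mathrm{const}+O(\rho^2),$$
where the first error is in Euclidean norm. The identity $2z=1+z^2-(z-1)^2$ and Lemma 4.3(1) also give
$$2\,\mathbb E\|h_{L-1}\|=1+\mathbb E\|h_{L-1}\|^2+O(\rho^2).$$

It remains to treat the first layer. Since $\nabla\phi_2$ is Lipschitz,
$$\phi_2(\nu,r)=r^2/2+\sqrt{2/\pi}\,\nu+O\big(\nu^2+(r-1)^2\big).$$
Applying (A.3) with $l=1$ and $h=x$ yields
$$\mathbb E\|h_1\|^2=\frac1m\sum_j\Big(\|D_jx\|^2+2\sqrt{2/\pi}\,\langle\mu_j,x\rangle\Big)+O(\rho^2).$$
The sum belongs to $\mathcal F_1$ because each $D_j$ is diagonal.

By independence, $\mathbb Ef_\theta(x)=s\langle\bar v,\mathbb Eh_L\rangle+s'\mathbb Eb$, where $\bar v=\mathbb Ev$ has norm at most $\sqrt{2K}$. Combining the displays shows that $\mathbb Ef_\theta$ is uniformly within $Cs\sqrt K\rho^2$ of a function in $\mathcal F_1$. ∎

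## Appendix B: Proofs of Results in Section 3.3

### B.1 Proof of Proposition 3.10

*Part 1.* We show that the last hidden layer separates the data at initialization, as in Lemma C.1 of Cao and Gu (2019).

Let $w\sim N(0,I_d)$, and let $A_j$ be the set of vectors whose direction is within $(4\sum_{j'}|\alpha_{j'}|)^{-1}$ of $a_j$. Define the bounded function
$$\psi(w)=\sum_{j\le k}\frac{\alpha_j\mathbf 1\{w\in A_j\}}{\Pr(w\in A_j)\,\mathbb E\|w\|}.$$
The norm and direction of $w$ are independent. So $\mathbb E[\psi(w)\sigma(\langle w,x\rangle)]$ is within $1/4$ of $F(x)$ on the unit sphere.

Let $u_1\in\mathbb R^m$ be obtained by applying $\psi/\sqrt{2m}$ to the rows of $W_1$, and put $u_l=\sqrt{2/m}\,W_lu_{l-1}$ for $l\ge2$. Under $P$, given the lower layers, $\langle u_l,h_l\rangle$ is an average of $m$ independent subexponential variables. Its mean is $\mathbb E[\psi(w)\sigma(\langle w,x\rangle)]$ for $l=1$, and $\langle u_{l-1},h_{l-1}\rangle$ for $l\ge2$.

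Apply Bernstein's inequality layer by layer to these averages and to $\|u_l\|^2$ and $\|h_l\|^2$, with a union bound over the inputs. Since $m\ge C\log n$, there is an event of probability at least $1/2$ on which
$$\|u_L\|\le C,\qquad\|h_L(x_i)\|\le2,\qquad y_i\langle u_L,h_L(x_i)\rangle\ge1/2\qquad\text{for all }i .$$
Define $Q$ by drawing the hidden weights from the prior conditioned on this event, and then drawing $v\sim N(2u_L\log n,I)$ and $b\sim N(0,1)$. Then $\mathrm{KL}(Q\|P)\le\log2+C\log^2n$. Given the hidden weights, $y_if_\theta(x_i)$ is Gaussian with mean at least $\log n$ and variance at most $5$. Since $\ell(z)\le e^{-z}$, we obtain $\mathbb E_QS\le e^{5/2}$.

*Parts 2 and 3.* Let $B=4\log n$. We construct $Q=N(\mu,I)$ with $\|\mu\|^2\le Ct^2$, where $t=(Bm)^{1/3}$ in part 2 and $t=B^{1/2}m^{1/4}$ in part 3. The width condition makes $t^2/m$ as small as needed. Entries of $\mu$ that are not specified below are zero.

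We will show that for each example $(x,y)$, outside an event of probability at most $C\exp(-cBm^{1/3})$,
$$\|h_L\|\le2,\qquad y\,\mathbb E[f_\theta(x)\mid W_1,\dots,W_L]\ge B/4. \tag{B.1}$$
This suffices. On the event (B.1), the conditional expected loss is at most $e^{5/2}/n$, as in part 1. Lemma 4.3(1) gives $\mathbb Ef_\theta(x)^2\le Cm$. By Cauchy–Schwarz, the complementary event therefore contributes at most $C\sqrt m\exp(-cBm^{1/3})\le1/n$. Hence $\mathcal C(Q)\le Ct^2$.

Suppose first that $L=1$. For $j\le k$, give row $j$ of $W_1$ the mean $ta_j$, and give $v_j$ the mean $t\alpha_j/\sqrt2$. The conditional mean of the output is
$$B\sum_{j\le k}\alpha_j\sigma(\langle a_j,x\rangle+Z_j/t),$$
with standard Gaussian $Z_j$. Gaussian tail bounds and Bernstein's inequality give (B.1) with failure probability at most $Ce^{-ct^2}$.

Now let $L\ge2$, and put $e=\mathbf 1/\sqrt m$ and $\tau=B/t$. Give $v$ the mean $te$ and $b$ the mean $-t/\sqrt\pi$. The conditional mean of the output is then $t(\langle e,h_L\rangle-\pi^{-1/2})$. In both parts, $m\tau^2\ge Bm^{1/3}$.

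Fix a small constant $\kappa$. By the width condition, we may assume $\tau\le\kappa$. In the rest of the proof, the constants in $O(\cdot)$ do not depend on $\kappa$. We arrange that in some layer $l_0$, given the lower layers, the preactivations are i.i.d. $N(\nu,r^2)$ with
$$|\nu-\tau F(x)|+|r-1|=O(\kappa\tau). \tag{B.2}$$

- In part 3, $F(x)=\langle a,x\rangle$ and $\tau=t/\sqrt m$. Give every row of $W_1$ the mean $\tau a$. Then (B.2) holds with $l_0=1$.
- In part 2, $\tau=t^2/m$. For $j\le k$, give row $j$ of $W_1$ the mean $\kappa ta_j$, and give every entry in column $j$ of $W_2$ the mean $t\alpha_j/(\kappa\sqrt{2m})$. For $l_0=2$ we have $r=\|h_1\|$ and
$$\nu=\tau\sum_{j\le k}\alpha_j\sigma\big(\langle a_j,x\rangle+Z_j/(\kappa t)\big).$$
Outside an event of probability $Ce^{-cm\tau^2}$, we have $|Z_j|\le\kappa^2t$ for all $j\le k$, and the other $m-k$ neurons contribute $1+O(\kappa\tau)$ to $\|h_1\|^2$. The first $k$ neurons then contribute $O(\kappa^2\tau)$, which proves (B.2).

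In both constructions, $\|\mu\|^2\le Ct^2$. Expand the functions $\phi_1,\phi_2$ of Appendix A.4 at $(0,1)$. The conditional means of $\langle e,h_{l_0}\rangle$ and $\|h_{l_0}\|^2$ are, respectively,
$$\sqrt2\,\phi_1(\nu,r)=\pi^{-1/2}+\tau F(x)/\sqrt2+O(\kappa\tau),\qquad2\phi_2(\nu,r)=1+2\sqrt{2/\pi}\,\tau F(x)+O(\kappa\tau).$$
For $l>l_0$, the corresponding conditional means are $\|h_{l-1}\|/\sqrt\pi$ and $\|h_{l-1}\|^2$. By Bernstein's inequality, applied layer by layer, all these quantities are within $\kappa\tau$ of their conditional means, except with probability $Ce^{-cm\tau^2}$. Therefore $\|h_L\|\le2$ and
$$\langle e,h_L\rangle-\pi^{-1/2}=\beta\tau F(x)+O(\kappa\tau),$$
where $\beta=1/\sqrt2$ if $l_0=L$ and $\beta=\sqrt2/\pi$ otherwise. Since $\beta>0.4$, $yF(x)\ge1$ and $t\tau=B$, a sufficiently small $\kappa$ gives (B.1). ∎

### B.2 Proof of Corollary 3.11

The two labelings have the teachers
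$$x^{(1)}/\gamma\qquad\text{and}\qquad\big(|x^{(1)}+x^{(2)}|-|x^{(1)}-x^{(2)}|\big)/(2\gamma).$$
Proposition 3.10(1) and Theorem 3.2, with $\epsilon=1$ and $\delta=1/n$, give the prequential bound. The variational upper bounds follow from Proposition 3.10(2,3) and $\mathcal C(P)\le3n$, since mean-field distributions are both Gaussian and split.

The first labeling is balanced, so $H_0=\log2$ and $p_0=1/2$. For the second labeling, $\sum y\,q(x)=0$ on each group of four, for every $q\in\mathcal F_1$. Hence $p_1\ge1/4$, and Jensen's inequality gives $H_1=\log2$. Theorems 3.6 and 3.7 now give the lower bounds. ∎
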